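\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\widehat{\alpha}_T}
\newcommand{\hth}{\widehat{\theta}_T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the Whittle estimator in continuous-time nonlinear regression with strongly dependent Lévy-driven noise}
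\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove consistency and asymptotic normality of the Whittle estimator computed from the residuals of a continuous-time nonlinear regression. The noise is a Lévy-driven linear process with four moments, and its memory parameter $d$ may be any number below $1/2$. The regression function has to satisfy only a covering condition. Least squares residuals can be used if $d<1/4$. If $d\ge1/4$ they can produce a non-normal limit, and a frequency-weighted fit restores normality. Under stronger integrability the number of regression parameters may grow as a power of the observation time, and the exponent obtained is sharp.
\end{abstract}

\section{Introduction}

When stationary noise is observed on top of an unknown signal, the parameter of its spectral density is usually estimated in two steps. One fits the signal, most often by the least squares estimator (LSE), and then minimizes the Whittle contrast built from the periodogram of the residuals. We ask when the resulting minimum contrast estimator (MCE) has the limit law it would have if the noise were observed directly.

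For directly observed noise there is an extensive theory. Long memory sequences were treated by Fox and Taqqu~\cite{FT}, Dahlhaus~\cite{Da} and Giraitis and Surgailis~\cite{GS}. Continuous time was studied by Anh et al.~\cite{ALS}, Leonenko and Sakhno~\cite{LS}, Avram et al.~\cite{AvLS} and Bai et al.~\cite{BGT}. See Ginovyan and Taqqu~\cite{GT} for a survey, and Ben Hariz et al.~\cite{BH} for recent rates of convergence in the Gaussian case.

For linear regression in discrete time with long memory errors, residual-based estimators were studied by Yajima~\cite{Ya} and by Koul and Surgailis~\cite{KS}. The latter authors observed that the rate of the regression estimator affects the asymptotic normality of the Whittle estimator. Heyde and Dai~\cite{HD} and Ginovyan and Sahakyan~\cite{GiSa} showed that a nonrandom trend decaying fast enough can be ignored. In nonlinear regression, Ivanov and Leonenko~\cite{IL} considered semiparametric estimation of the memory parameter, and Ivanov and Prykhod'ko~\cite{IP} considered the MCE for Gaussian noise.

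The closest result is Theorem~2 of Ivanov, Leonenko and Orlovskyi~\cite{ILO}. It gives asymptotic normality of the MCE for Lévy-driven noise with an integrable kernel, and hence a bounded spectral density. It requires an exponential moment, a regression function that is smooth in time and in a parameter of fixed dimension, and an LSE already known to be asymptotically normal. The case of general nonlinear regression with strongly dependent Lévy-driven noise, such as Riesz--Bessel noise, is left open there.

The present paper settles this case. Theorem~\ref{thm:an} contains the theorem of~\cite{ILO} and extends it in four ways.
\begin{itemize}
\item The spectral density may have poles $|\lambda-\lambda_j|^{-2d}$ at known frequencies, with any $d<1/2$. For $d<1/4$ the first step is the ordinary LSE. In general it is a least squares fit that gives less weight to frequencies near the poles.
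\item Four moments of the Lévy process suffice. The fourth moment already appears in the limit covariance.
\item The regression function need not be differentiable, its parameter need not be identifiable, and no limit theorem for the LSE is assumed.
\item The number of regression parameters may be of order $T^\kappa$, where $T$ is the observation time. With a bounded spectral density and all moments, every $\kappa<1/2$ is allowed.
\end{itemize}
Theorem~\ref{thm:fail} shows that the change of the first step cannot be avoided. With ordinary least squares residuals and $d>1/4$, the MCE can converge at the slower rate $T^{1-2d}$ to a chi-square limit, even for smooth periodic regression. Section~\ref{sec:ex} treats Riesz--Bessel noise and shows that the restriction on $\kappa$ is sharp.

Several ideas are borrowed. Frequency-weighted nonlinear least squares goes back to Hannan~\cite{Ha}, and Robinson and Hidalgo~\cite{RH} used such weights against long memory in linear regression. Bounding a least squares fit by covering numbers follows van de Geer~\cite{vdG}. Approximation of quadratic forms by finitely dependent ones is the method of~\cite{GS,BGT}, and an operator approach to such forms for Gaussian sequences is due to Solev and Gerville-Reache~\cite{SG}. The proof of Lemma~\ref{lem:max} adapts the truncation of Fuk and Nagaev~\cite{FN}, an operator bound of Rudelson's type~\cite{Ru}, and an exponential inequality of the kind given by Bercu and Touati~\cite{BT}.

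\section{Setting}

We observe
\[
 X(t)=g(t,\alpha_0)+\eps(t),\qquad 0\le t\le T,
\]
where $\alpha_0$ belongs to a set $\mathcal A$ and $g(\cdot,\alpha)\in L_2[0,T]$ for $\alpha\in\mathcal A$. The function $g$, the set $\mathcal A$ and $\alpha_0$ may depend on $T$. Throughout, $T\ge2$, limits are taken as $T\to\infty$, and $C$ denotes constants independent of $T$. Estimators are assumed to exist and to be measurable.

Let $L$ be a centered two-sided Lévy process with Gaussian variance $\sigma_L^2$ and Lévy measure $\Pi$. For real $c\in L_2(\R)$ let $\eps_c$ be a measurable version of
\[
 \eps_c(t)=\int_\R c(t-s)\,dL(s).
\]

\textbf{A$_1$.} $0<\E L^4(1)<\infty$, and $\eps=\eps_{\hat a}$ for some nonzero $\hat a\in L_2(\R)$.

Put $d_2=\sigma_L^2+\int u^2\Pi(du)$, $d_4=\int u^4\Pi(du)$ and $\gamma_2=d_4/d_2^2$. For $r=2,4$ and $h_j\in L_2\cap L_4$, the joint cumulant of the variables $\int h_j\,dL$, $j\le r$, equals $d_r\int h_1\cdots h_r$. Write $\tilde x(\lambda)=\int e^{-i\lambda t}x(t)\,dt$. Then $\eps_c$ has spectral density $f_c=d_2|\tilde c|^2/(2\pi)$, and we set $f=f_{\hat a}$.

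\textbf{A$_2$.} $f=f(\cdot,\theta_0)$, where $\theta_0$ lies in a bounded open set $\Theta\subset\R^m$ with closure $\Theta^c$. The functions $f(\cdot,\theta)$ are even and measurable, and for almost all $\lambda$ we have $0<f(\lambda,\theta)<\infty$ on $\Theta^c$.

The symbols $\|\cdot\|$ and $\ip\cdot\cdot$ refer to the real space $L_2(\R)$. Inside them, stochastic processes and regression functions are restricted to $[0,T]$ and extended by zero. For an even real function $\psi$, let $M_\psi$ be the operator that multiplies the Fourier transform by $\psi$, and put
\[
 \ip xy_\psi=\frac1{2\pi}\int_\R\psi\,\tilde x\,\overline{\tilde y}\,d\lambda=\ip{x}{M_\psi y},
 \qquad \|x\|_\psi^2=\ip xx_\psi\quad\text{if }\psi\ge0 .
\]
We write $\|\cdot\|_p$ for $L_p$ norms, $\|\cdot\|_\op$ for the operator norm and $\|\cdot\|_{S_p}$ for Schatten norms.

\begin{definition}
An even Borel function $\rho:\R\to[0,1]$ is a \emph{damping weight} if it is bounded away from zero outside a bounded interval and
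\begin{equation}\label{eq:A1}
 \frac1{2r}\int_{x-r}^{x+r}\rho^{-2}(\lambda)\,d\lambda\le C\rho^{-2}(x)\qquad\text{for all }x\in\R,\ r>0 .
\end{equation}
\end{definition}

Inequality \eqref{eq:A1} is the first Muckenhoupt condition for $\rho^{-2}$. The basic examples are $\rho\equiv1$ and
\[
 \rho_\beta(\lambda)=\min(1,|\lambda|^\beta),\qquad 0\le\beta<\tfrac12 .
\]
For $\rho_\beta$, check \eqref{eq:A1} separately for $r\le|x|/2$ and $r>|x|/2$. Shifts and finite minima preserve \eqref{eq:A1}, so a damping weight may vanish on any finite symmetric set of frequencies.

\begin{definition}
The \emph{$\rho$-LSE} is a minimizer of $\|X-g(\cdot,\alpha)\|_\rho^2$ over $\alpha\in\mathcal A$. For $\rho\equiv1$ it is the ordinary LSE.
\end{definition}

For an arbitrary estimator $\ha$ put $\Delta_T=g(\cdot,\ha)-g(\cdot,\alpha_0)$, so that the residual is $\eps-\Delta_T$. Let
\[
 I_T(\lambda)=\frac1{2\pi T}\Bigl|\int_0^Te^{-i\lambda t}\bigl(\eps(t)-\Delta_T(t)\bigr)dt\Bigr|^2
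\]
be its periodogram, and let $I_T^\eps$ be the periodogram of $\eps$. Thus $\int I_T^\eps\psi=T^{-1}\ip\eps\eps_\psi$ and $\E I_T^\eps=F_T*f$, where $F_T(x)=2\sin^2(Tx/2)/(\pi Tx^2)$ is the Fejér kernel. Fix an even, bounded, measurable function $w\ge0$.

\begin{definition}
The \emph{MCE} $\hth$ is a minimizer over $\Theta^c$ of
\[
 U_T(\theta)=\int_\R\Bigl(\log f(\lambda,\theta)+\frac{I_T(\lambda)}{f(\lambda,\theta)}\Bigr)w(\lambda)\,d\lambda .
\]
\end{definition}

\section{Consistency of the minimum contrast estimator}

We use three conditions. The first one will be verified for the LSE and the $\rho$-LSE in the proof of Theorem~\ref{thm:an}.

\textbf{C$_1$.} $\|\Delta_T\|^2=o_\Prob(T)$.

\textbf{C$_2$.} For $\theta\in\Theta^c\setminus\{\theta_0\}$ the set $\{w>0,\ f(\cdot,\theta)\ne f\}$ has positive Lebesgue measure.

\textbf{C$_3$.} For almost all $\lambda$ with $w(\lambda)>0$, the function $f(\lambda,\cdot)$ is continuous on $\Theta^c$. Uniformly in $\theta$, the function $w/f(\cdot,\theta)$ is bounded and $w|\log f(\cdot,\theta)|$ has an integrable majorant.

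\begin{theorem}\label{thm:cons}
Under \textbf{A$_1$}, \textbf{A$_2$} and \textbf{C$_1$}--\textbf{C$_3$}, $\hth\to\theta_0$ in probability.
\end{theorem}

Two lemmas precede the proof. Let $c_s=1_{[0,T]}\,c(\cdot-s)$, and let $R_c$ be the operator $y\mapsto\int c_s\,y(s)\,ds$ on $L_2(\R)$. Then $\|R_c\|_{S_2}^2=\int\|c_s\|^2ds=T\|c\|^2$ and $\|R_c\|_\op\le\|c\|_1$.

\begin{lemma}\label{lem:var}
Under \textbf{A$_1$}, for $b,c\in L_2(\R)$ and bounded even $\psi$,
\[
 \Var\ip{\eps_c}{\eps_b}_\psi\le2d_2^2\|R_c^*M_\psi R_b\|_{S_2}^2
 +d_4T\min\bigl\{\|\psi\|_\infty\|c\|\|b\|,\ \|\psi\|_1\|c\|_1\|b\|_1\bigr\}^2 .
\]
\end{lemma}

\begin{proof}
For an orthonormal basis $(e_j)$ of $L_2(\R)$,
\[
 \ip{\eps_c}{\eps_b}_\psi=\sum_j\int\ip{c_s}{e_j}\,dL(s)\int\ip{M_\psi b_u}{e_j}\,dL(u).
\]
By the cumulant formula, the $n$th partial sum has variance
\[
 d_2^2\iint\bigl(K_n^2(s,u)+K_n(s,u)K_n(u,s)\bigr)ds\,du+d_4\int K_n^2(s,s)\,ds,
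\]
where $K_n(s,u)=\sum_{j\le n}\ip{c_s}{e_j}\ip{M_\psi b_u}{e_j}$. These kernels converge to the kernel $K(s,u)=\ip{c_s}{b_u}_\psi$ of $R_c^*M_\psi R_b$ and are dominated by $\|\psi\|_\infty\|c_s\|\|b_u\|$. Fatou's lemma bounds the variance by $2d_2^2\iint K^2+d_4\int K^2(s,s)\,ds$. Finally, $|K(s,s)|$ is at most $\|\psi\|_\infty\|c_s\|\|b\|$ and at most $\|\psi\|_1\|c_s\|_1\|b\|_1$, and $\int\|c_s\|_1^2ds\le T\|c\|_1^2$.
\end{proof}

\begin{lemma}\label{lem:lln}
Assume \textbf{A$_1$}. For every bounded even $\psi$, $\int I_T^\eps\psi\to\int f\psi$ in probability. Suppose also that \textbf{C$_1$} holds and that $\psi(\lambda,\theta)$ is bounded, even in $\lambda$, and continuous in $\theta$ on a compact set for almost all $\lambda$. Then
\[
 \sup_\theta\Bigl|\int(I_T-f)\,\psi(\cdot,\theta)\,d\lambda\Bigr|\overset{\Prob}\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
The expectation of $\int I_T^\eps\psi$ converges because $F_T*f\to f$ in $L_1$. For $c\in C_c^\infty$, Lemma~\ref{lem:var} gives $\Var\ip{\eps_c}{\eps_c}_\psi=O(T)$. Moreover,
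\begin{equation}\label{eq:diff}
 \ip\eps\eps_\psi-\ip{\eps_c}{\eps_c}_\psi=\ip{\eps_{\hat a-c}}{\eps_{\hat a+c}}_\psi ,
\end{equation}
and the mean modulus of the right side is at most $d_2T\|\psi\|_\infty\|\hat a-c\|\|\hat a+c\|$. Letting $c\to\hat a$ proves the first claim.

Replacing $I_T$ by $I_T^\eps$ changes the integrals in the second claim by at most $CT^{-1}\|\Delta_T\|(2\|\eps\|+\|\Delta_T\|)=o_\Prob(1)$. Let $\omega_\delta(\lambda)$ be the modulus of continuity of $\psi(\lambda,\cdot)$. The supremum for $I_T^\eps$ is at most the maximum over a finite $\delta$-net plus $\int(I_T^\eps+f)\omega_\delta$. By the first claim this bound tends in probability to $2\int f\omega_\delta$, which tends to zero with $\delta$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By Lemma~\ref{lem:lln}, $U_T$ converges in probability, uniformly on $\Theta^c$, to the continuous function $U(\theta)=\int(\log f(\cdot,\theta)+f/f(\cdot,\theta))w$. With $x=f/f(\cdot,\theta)$ we have $U(\theta)-U(\theta_0)=\int(x-1-\log x)w$. By \textbf{C$_2$} this is positive for $\theta\ne\theta_0$. Since $\Theta^c$ is compact, the minimizers converge to $\theta_0$.
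\end{proof}

\section{Asymptotic normality of the minimum contrast estimator}

Fix a damping weight $\rho$ and a number $\kappa\in[0,1/2)$. The first condition is the only one that involves the regression function.

\textbf{N$_1$.} For every $\eta>0$ there are $K<\infty$ and nonrandom finite sets $G_T\subset L_2[0,T]$ such that $\log|G_T|\le KT^\kappa\log T$ and
\[
 \limsup_{T\to\infty}\Prob\Bigl\{\min_{h\in G_T}\|\Delta_T-h\|>\eta\Bigr\}\le\eta .
\]

Appendix~\ref{app:cov} shows that \textbf{N$_1$} holds for \emph{every} estimator if $g$ depends on $O(T^\kappa)$ parameters in a Hölder way with polynomial bounds. A parameter of fixed dimension corresponds to $\kappa=0$.

\textbf{N$_2$.} If $\kappa=0$, then $\rho f\log(2+\rho f)\in L_2(\R)$. If $\kappa>0$, then $\rho f\in L_{p/2}(\R)$ and $\E|L(1)|^p<\infty$ for some $p>4(1-\kappa)/(1-2\kappa)$.

Since $f\in L_1$, the second case implies the first. Let $\nabla$ denote the column gradient in $\theta$ and $\nabla'$ its transpose, and put
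\[
 \varphi(\lambda)=\frac{\nabla f(\lambda,\theta_0)}{f^2(\lambda,\theta_0)}\,w(\lambda).
\]

\textbf{N$_3$.} Each component $\varphi_i$ is integrable and of bounded variation, $|\varphi_i|\le C\rho$, and $\int\rho^{-1}|d\varphi_i|<\infty$.

\textbf{N$_4$.} On a closed ball around $\theta_0$, the function $f(\lambda,\cdot)$ is twice continuously differentiable for almost all $\lambda$ with $w(\lambda)>0$. Uniformly on this ball, $H=w\,(|\nabla\log f|^2+|\nabla\nabla'\log f|)$ has an integrable majorant and $H/f(\cdot,\theta)$ is bounded. The matrix $W_1$ below is nonsingular.

The limit covariance is built from the same matrices as in~\cite{ILO}, evaluated at $\theta_0$:
\begin{gather*}
 W_1=\int\nabla\log f\,\nabla'\log f\,w\,d\lambda,\qquad
 W_2=4\pi\int\nabla\log f\,\nabla'\log f\,w^2d\lambda,\\
 V=\gamma_2\int\nabla\log f\,w\,d\lambda\int\nabla'\log f\,w\,d\lambda .
\end{gather*}
Finally, let $\zeta_T=T^{1/2}\int(I_T^\eps-f)\varphi\,d\lambda$. This vector depends on the noise only.

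\begin{theorem}\label{thm:an}
Assume \textbf{A$_1$}, \textbf{A$_2$}, \textbf{C$_2$}, \textbf{C$_3$} and \textbf{N$_1$}--\textbf{N$_4$}. Then $\zeta_T\Rightarrow N(0,W_2+V)$, and the following statements hold.

\textbf{(i)} If $\ha$ is the $\rho$-LSE, or any estimator with $\|\Delta_T\|_\rho^2=o_\Prob(T^{1/2})$, then
\begin{equation}\label{eq:an}
 T^{1/2}(\hth-\theta_0)=W_1^{-1}\zeta_T+o_\Prob(1)\ \Rightarrow\ N\bigl(0,\,W_1^{-1}(W_2+V)W_1^{-1}\bigr).
\end{equation}

\textbf{(ii)} If $\ha$ is the ordinary LSE, or any estimator satisfying \textbf{C$_1$}, then $\hth$ is consistent and
\begin{equation}\label{eq:exp}
 T^{1/2}(\hth-\theta_0)=W_1^{-1}\bigl(\zeta_T+T^{-1/2}\ip{\Delta_T}{\Delta_T}_\varphi\bigr)
 +o_\Prob\bigl(1+T^{-1/2}\|\Delta_T\|_\rho^2\bigr).
\end{equation}
\end{theorem}

The proof rests on four lemmas. We use the operators $D_c=M_{\sqrt\rho}R_c$ and the following inequalities, which are proved in Appendix~\ref{app:w}. For $h\in L_2[0,T]$ and $c\in L_2(\R)$,
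\begin{gather}
 \|h\|_{1/\rho}^2\le CT^{1/2}\|h\|^2,\qquad \|h\|^2\le CT^{1/2}\|h\|_\rho^2,\label{eq:unc}\\
 \|D_c\|_\op^2\le C\|\rho f_c\|_\infty,\qquad \|D_c\|_{S_4}^4\le CT\|\rho f_c\|_2^2 .\label{eq:sch}
\end{gather}

The first lemma is a central limit theorem for quadratic forms. The corresponding Theorem~2.1 of~\cite{BGT} needs $\hat a\in L_p$ with $p\le4/3$, which excludes kernels decaying like $t^{d-1}$ with $d\ge1/4$.

\begin{lemma}\label{lem:clt}
Assume \textbf{A$_1$} and $\rho f\in L_2$. If $\psi\in L_1$ is even and $|\psi|\le C\rho$, then $T^{-1/2}\bigl(\ip\eps\eps_\psi-\E\ip\eps\eps_\psi\bigr)$ is asymptotically normal with mean zero and variance
\[
 \sigma^2(\psi,f)=4\pi\int\psi^2f^2+\gamma_2\Bigl(\int\psi f\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $c\in C_c^\infty$ and $\psi_n=F_n*\psi$. Then $\psi_n$ is the Fourier transform of a continuous function $b_n$ supported in $[-n,n]$. Put $b=b_n*c$ and $Y(t)=\eps_c(t)\eps_b(t)$. The difference between $\ip{\eps_c}{\eps_c}_{\psi_n}$ and $\int_0^TY(t)\,dt$ is an integral of $b_n(t-s)\eps_c(t)\eps_c(s)$ over a set of area at most $n^2$. Hence it is bounded in mean square.

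The process $Y$ is stationary, finitely dependent and square integrable. By the central limit theorem for finitely dependent sequences~\cite{Di}, its centered integral divided by $T^{1/2}$ is asymptotically normal. The cumulant formula and Plancherel's identity give the limit variance
\[
 \int\Cov(Y(0),Y(t))\,dt=\frac{2d_2^2}{2\pi}\int\psi_n^2|\tilde c|^4+d_4\Bigl(\int cb\Bigr)^2=\sigma^2(\psi_n,f_c).
\]

\emph{Step 2.} The function $\chi=\psi-\psi_n$ tends to zero in $L_1\cap L_2$. If $P$ denotes multiplication by $1_{[0,T]}$, then $\|M_\chi P\|_{S_2}^2=T\|\chi\|_2^2/(2\pi)$. Since $R_c=PR_c$, Lemma~\ref{lem:var} gives
\[
 T^{-1}\Var\ip{\eps_c}{\eps_c}_\chi\le C\|c\|_1^4\bigl(\|\chi\|_2^2+\|\chi\|_1^2\bigr).
\]
Also $\sigma^2(\psi_n,f_c)\to\sigma^2(\psi,f_c)$. By the approximation theorem for weak convergence~\cite[Theorem~3.2]{Bi}, the lemma holds for $\eps_c$.

\emph{Step 3.} Put $N(c)=\|c\|+\|\rho^{1/2}\tilde c\|_4$. We have $R_c^*M_\psi R_b=D_c^*M_{\psi/\rho}D_b$. Hölder's inequality for Schatten norms, \eqref{eq:sch} and Lemma~\ref{lem:var} yield
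\begin{equation}\label{eq:bil}
 T^{-1}\Var\ip{\eps_c}{\eps_b}_\psi\le CN^2(c)N^2(b).
\end{equation}
There are $c\in C_c^\infty$ with $N(\hat a-c)$ arbitrarily small. Indeed, first discard the Fourier transform of $\hat a$ on the set where its modulus is large. The remaining transform lies in $L_2\cap L_4$, where Fourier transforms of $C_c^\infty$ functions are dense, and $\rho\le1$. Along such an approximation $f_c\to f$ in $L_1$ and $\rho f_c\to\rho f$ in $L_2$, so $\sigma^2(\psi,f_c)\to\sigma^2(\psi,f)$. Now apply \eqref{eq:diff}, \eqref{eq:bil} and the approximation theorem again.
\end{proof}

\begin{lemma}\label{lem:bias}
If $\rho f\in L_2$ and \textbf{N$_3$} holds, then $T^{1/2}\int(F_T*f-f)\varphi\,d\lambda\to0$.
\end{lemma}

\begin{proof}
Let $\psi$ be a component of $\varphi$. It is, almost everywhere, the distribution function of the signed measure $d\psi$. Since $\int_{|x|}^\infty F_T\le C/(1+T|x|)$, we get
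\[
 |F_T*\psi-\psi|(\lambda)\le C\int\frac{|d\psi|(x)}{1+T|\lambda-x|}\quad\text{a.e.}
\]
The expression in the lemma is $T^{1/2}\int f\,(F_T*\psi-\psi)$. Split $f=f'+f''$, where $f'=f1_{\{f\le n\}}$. The contribution of $f'$ is at most
\[
 CT^{-1/2}\bigl(n\log(1+T)+\|f\|_1\bigr)\int|d\psi|\to0 .
\]
Summing \eqref{eq:A1} over the radii $2^j/T$ gives
\[
 \int\rho^{-2}(\lambda)(1+T|\lambda-x|)^{-2}d\lambda\le CT^{-1}\rho^{-2}(x).
\]
By the Cauchy--Schwarz inequality, the contribution of $f''$ is therefore at most $C\|\rho f''\|_2\int\rho^{-1}|d\psi|$. This tends to zero as $n\to\infty$.
\end{proof}

Now put $D=D_{\hat a}$, $k_s=M_{\sqrt\rho}\,\hat a_s$ and $A=\|\hat a\|$. Consider the random element of $L_2(\R)$
\[
 \xi_T=M_{\sqrt\rho}(1_{[0,T]}\eps)=\int k_s\,dL(s).
\]
Note that $\|k_s\|\le A$, $\int\|k_s\|^2ds\le A^2T$ and $\ip{k_s}e=(D^*e)(s)$.

\begin{lemma}\label{lem:max}
Assume \textbf{A$_1$} and \textbf{N$_2$}. Then
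\begin{equation}\label{eq:Lambda}
 \|D\|_\op^2=o(T^{1/2}/\log T).
\end{equation}
If $E_T$ are nonrandom sets of unit vectors in $L_2(\R)$ with $\log|E_T|\le KT^\kappa\log T$, then
\[
 \max_{e\in E_T}|\ip{\xi_T}e|=o_\Prob(T^{1/4}).
\]
\end{lemma}

\begin{proof}
For $M>0$, split the Fourier transform of $\hat a$ according to whether $\rho f\le M$ or $\rho f>M$. By \eqref{eq:sch} this gives $D=D'+D''$ with
\begin{equation}\label{eq:split}
 \|D'\|_\op^2\le C_0M,\qquad \|D''\|_{S_4}^4\le CT\int_{\{\rho f>M\}}(\rho f)^2 .
\end{equation}
For $M=T^{1/4}$ the last integral is $o(\log^{-2}T)$, which proves \eqref{eq:Lambda}.

For $y>0$ write $L=L'+L''$, where $L''$ is the compensated sum of the jumps larger than $y$ in modulus. Then
\begin{equation}\label{eq:big}
 \E\Bigl\|\int k_s\,dL''(s)\Bigr\|^2\le A^2T\int_{|u|>y}u^2\,\Pi(du).
\end{equation}
Fix $\eta>0$.

\emph{The case $\kappa=0$.} Take
\[
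 y=\frac{\eta T^{1/4}}{4A(K+1)},\qquad z=\frac{(K+1)\log T}{\eta T^{1/4}} .
\]
Since $d_4<\infty$, the right side of \eqref{eq:big} is $o(T^{1/2})$, so $L''$ is negligible uniformly in $e$.

For large $T$ and $|u|\le y$ we have $e^{zA|u|}\le2+u^2$. Indeed, if $|u|\le T^{1/8}$ the exponent tends to zero, and otherwise $e^{zA|u|}\le e^{zAy}=T^{1/4}\le u^2$. The function $h=D^*e$ satisfies $|h|\le A$ and $\|h\|\le\|D\|_\op$. The Lévy--Khintchine formula and \eqref{eq:Lambda} give, uniformly in $e$,
\[
 \log\E\exp\Bigl(\pm z\int h\,dL'\Bigr)\le\frac{z^2\|h\|^2}2\Bigl(\sigma_L^2+\int u^2(2+u^2)\,\Pi(du)\Bigr)=o(\log T).
\]
Hence the probability that $|\int h\,dL'|>\eta T^{1/4}$ for some $e\in E_T$ is at most $2T^KT^{-K-1+o(1)}\to0$.

\emph{The case $\kappa>0$.} The bound on $p$ in \textbf{N$_2$} means that $1/(p-2)<1/2-\kappa$. Choose $r$ strictly between these two numbers, and put $M=T^r$ and $y=M^{1/2}$. Then $TM^{1-p/2}=o(T^{1/2})$. The right side of \eqref{eq:big} is at most $CTM^{1-p/2}$, so $L''$ is again negligible.

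Let $Q$ be the projection onto the eigenvectors of $DD^*$ with eigenvalues $s_j^2(D)>4C_0M$. For these singular values, Weyl's inequality and \eqref{eq:split} give $s_j(D)\le2s_j(D'')$. Therefore
\[
 \E\|Q\xi_T\|^2=d_2\|QD\|_{S_2}^2\le CM^{-1}\|D''\|_{S_4}^4\le CTM^{1-p/2}=o(T^{1/2}).
\]
Put $k_s'=(1-Q)k_s$. It remains to bound $N_e=\int h\,dL'$, where now $h(s)=\ip{k_s'}e$ and $\|h\|^2\le4C_0M$.

Let $(s_i,u_i)$ be the times and sizes of the jumps of $L'$. Put $x_i=u_ik'_{s_i}$ and $S=\sum_ix_i\otimes x_i$. Then $\|x_i\|^2\le A^2M$, and $\Sigma=\E S$ satisfies $\|\Sigma\|_\op\le CM$ and $\tr\Sigma\le CT$. We claim that
\begin{equation}\label{eq:trace}
 \E\tr S^n\le C_nTM^{n-1},\qquad n\ge1 .
\end{equation}
Since $\tr S^n=\sum_i\ip{S^{n-1}x_i}{x_i}$, the Mecke equation~\cite[Theorem~4.1]{LP} gives
\[
 \E\tr S^n=\iint_{|u|\le y}\E\ip{(S+x\otimes x)^{n-1}x}x\,\Pi(du)\,ds,\qquad x=uk_s' .
\]
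Expand the power. A term containing $S$ exactly $j$ times is a product of $n-j$ factors $\ip{S^{j_l}x}x$ with $\sum_lj_l=j$. By Lyapunov's inequality for the spectral measure of $S$, it is at most $\|x\|^{2(n-1-j)}\ip{S^jx}x$. Consequently
\[
 \E\tr S^n\le C_n\sum_{j=0}^{n-1}M^{n-1-j}\,\E\tr(S^j\Sigma).
\]
For $j\ge1$ we have $\tr(S^j\Sigma)\le CM\tr S^j$, so \eqref{eq:trace} follows by induction. Fix $0<\delta<1/2-\kappa-r$. Taking $n>1/\delta$ in \eqref{eq:trace} shows that the event $\Omega_T=\{\|S\|_\op\le MT^\delta\}$ has probability tending to one.

For real $v$ we have $e^{v-v^2/2}\le1+v+v^2/2$, because the derivative of $\log(1+v+v^2/2)-v+v^2/2$ has the sign of $v$. Also $\ip{Se}e=\sum_iu_i^2h^2(s_i)$. The exponential formula for Poisson integrals then gives, for all real $z$,
\[
 \E\exp\bigl(zN_e-z^2\ip{Se}e/2\bigr)\le\exp\bigl(d_2z^2\|h\|^2/2\bigr)\le\exp(Cz^2M).
\]
Applying Markov's inequality and optimizing in $z$, we obtain
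\[
 \Prob\bigl(\{|N_e|>\eta T^{1/4}\}\cap\Omega_T\bigr)\le2\exp\bigl(-\eta^2T^{1/2-r-\delta}/C\bigr).
\]
Since $1/2-r-\delta>\kappa$, the sum of these probabilities over $E_T$ tends to zero.
\end{proof}

\begin{lemma}\label{lem:cross}
Assume \textbf{A$_1$} and \textbf{N$_2$}. Let $\Delta_T$ be any random element of $L_2[0,T]$ with property \textbf{N$_1$}. Then, for every bounded even $\psi$,
\[
 \ip\eps{\Delta_T}_\psi=o_\Prob\bigl(T^{1/2}+T^{1/4}\|\Delta_T\|_{\psi^2/\rho}\bigr).
\]
\end{lemma}

\begin{proof}
Fix $\eta$ and take $G_T$ from \textbf{N$_1$}. For $h\in L_2[0,T]$ we have $\ip\eps h_\psi=\ip{\xi_T}{M_{\psi/\sqrt\rho}h}$. The vector $M_{\psi/\sqrt\rho}h$ has norm $\|h\|_{\psi^2/\rho}$, which is at most $CT^{1/4}\|h\|$ by \eqref{eq:unc}. By Lemma~\ref{lem:max} there is a random variable $Y_T=o_\Prob(T^{1/4})$ such that $|\ip\eps h_\psi|\le Y_T\|h\|_{\psi^2/\rho}$ for all $h\in G_T$. If $\|\Delta_T-h\|\le\eta$ for some $h\in G_T$, then
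\[
 |\ip\eps{\Delta_T}_\psi|\le Y_T\bigl(\|\Delta_T\|_{\psi^2/\rho}+C\eta T^{1/4}\bigr)+\eta\|\psi\|_\infty\|\eps\| .
\]
By Lemma~\ref{lem:lln}, $T^{-1}\|\eps\|^2\to\int f$ in probability. Thus the ratio of $|\ip\eps{\Delta_T}_\psi|$ to $T^{1/2}+T^{1/4}\|\Delta_T\|_{\psi^2/\rho}$ exceeds $C\eta$ with probability at most $\eta+o(1)$. Here $C$ does not depend on $\eta$, and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
The convergence of $\zeta_T$ follows from Lemmas~\ref{lem:clt} and~\ref{lem:bias} and the Cramér--Wold device, because $\varphi f=w\nabla\log f$.

Suppose that \textbf{C$_1$} holds. By Theorem~\ref{thm:cons}, $\hth$ is consistent. Conditions \textbf{N$_3$} and \textbf{N$_4$} allow us to differentiate $U_T$ twice under the integral sign near $\theta_0$. With $f$ evaluated at $\theta$, the Hessian is
\[
 \int w\,\nabla\nabla'\log f\,d\lambda+\int I_T\,\frac wf\bigl(\nabla\log f\,\nabla'\log f-\nabla\nabla'\log f\bigr)d\lambda .
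\]
By Lemma~\ref{lem:lln} it converges in probability, uniformly near $\theta_0$, to a continuous matrix function whose value at $\theta_0$ is $W_1$. With probability tending to one $\nabla U_T(\hth)=0$, and hence
\[
 (W_1+o_\Prob(1))\,T^{1/2}(\hth-\theta_0)=-T^{1/2}\nabla U_T(\theta_0)
 =\zeta_T-2T^{-1/2}\ip\eps{\Delta_T}_\varphi+T^{-1/2}\ip{\Delta_T}{\Delta_T}_\varphi .
\]
Since $\varphi_i^2/\rho\le C\rho$, Lemma~\ref{lem:cross} shows that the middle term is $o_\Prob(1+T^{-1/4}\|\Delta_T\|_\rho)$. The last term is at most $CT^{-1/2}\|\Delta_T\|_\rho^2$ in modulus. This proves \eqref{eq:exp}.

If $\|\Delta_T\|_\rho^2=o_\Prob(T^{1/2})$, then \textbf{C$_1$} holds by \eqref{eq:unc}, and \eqref{eq:exp} becomes \eqref{eq:an}.

It remains to consider the two least squares estimators. The $\rho$-LSE satisfies $\|\eps-\Delta_T\|_\rho\le\|\eps\|_\rho$. By Lemma~\ref{lem:cross} with $\psi=\rho$,
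\[
 \|\Delta_T\|_\rho^2\le2\ip\eps{\Delta_T}_\rho=o_\Prob\bigl(T^{1/2}+T^{1/4}\|\Delta_T\|_\rho\bigr).
\]
Therefore $\|\Delta_T\|_\rho^2=o_\Prob(T^{1/2})$. For the ordinary LSE, the same argument with $\psi\equiv1$ and \eqref{eq:unc} gives $\|\Delta_T\|^2=o_\Prob(T^{1/2}+T^{1/2}\|\Delta_T\|)$, which implies \textbf{C$_1$}.
\end{proof}

\begin{remark}
Theorem~2 of~\cite{ILO} follows from the case $\rho\equiv1$, $\kappa=0$. There $f$ is bounded, so \textbf{N$_2$} holds, and \textbf{N$_1$} holds by Lemma~\ref{lem:cov}(c). Our conditions on the spectral family follow from the conditions of~\cite{ILO} as below.
\begin{center}
\begin{tabular}{ll}
Here & In~\cite{ILO}\\ \hline
\textbf{C$_2$}, \textbf{C$_3$} & C$_3$ (used there on the set $\{w>0\}$), C$_4$\\
\textbf{N$_3$} & parts 1) and 2) of N$_4$(i)\\
\textbf{N$_4$} & N$_4$(iii), N$_5$(i), N$_6$
\end{tabular}
\end{center}
The remaining smoothness and uniform continuity conditions of~\cite{ILO} are not needed, and neither are its higher order spectral densities.
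\end{remark}

\section{Least squares residuals under strong dependence}

If $f$ has a pole of order $2d$ at zero and $d\ge1/4$, then \textbf{N$_2$} fails for $\rho\equiv1$. We show that the conclusion can fail as well. The large error of the LSE at frequency zero is carried by the regression function to other frequencies, where $\varphi$ does not vanish.

\textbf{S$_1$.} $f(\lambda)\sim f_*|\lambda|^{-2d}$ as $\lambda\to0$, with $f_*>0$ and $0<d<1/2$, and $f$ is bounded outside every neighborhood of zero.

\textbf{S$_2$.} The set $\mathcal A\subset\R^q$, the function $g$ and $\alpha_0$ do not depend on $T$. The set $\mathcal A$ is compact and convex, and $\alpha_0$ is an interior point. The function $g$ is $2\pi$-periodic in $t$ and jointly continuous together with its first two derivatives in $\alpha$. Moreover, $g(\cdot,\alpha)\ne g(\cdot,\alpha_0)$ for $\alpha\ne\alpha_0$, and the components of $\nabla_\alpha g(\cdot,\alpha_0)$ are linearly independent.

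Let $v(t)=\sum_kv_ke^{ikt}$ be the orthogonal projection in $L_2[0,2\pi]$ of the constant $1$ onto the span of these components. Put
\[
 \mathbf b=W_1^{-1}\sum_{k\in\mathbb Z}|v_k|^2\varphi(k),\qquad
 \tau^2=f_*\int_\R|x|^{-2d}\,\frac{4\sin^2(x/2)}{x^2}\,dx .
\]

\begin{theorem}\label{thm:fail}
Assume \textbf{A$_1$}, \textbf{A$_2$}, \textbf{C$_2$}, \textbf{C$_3$}, \textbf{S$_1$}, \textbf{S$_2$}, and \textbf{N$_2$}--\textbf{N$_4$} with $\kappa=0$ and some damping weight. Let $\varphi$ be continuous, and let $\ha$ be the ordinary LSE. If $d>1/4$, then
\[
 T^{1-2d}(\hth-\theta_0)\Rightarrow\tau^2Z^2\,\mathbf b,\qquad Z\sim N(0,1).
\]
If $d=1/4$, then $T^{1/2}(\hth-\theta_0)$ is tight and each of its weak limit points has mean $\tau^2\mathbf b$. In both cases \eqref{eq:an} is false when $\mathbf b\ne0$.
\end{theorem}

We first record the behavior of periodic averages of the noise. Let $m_T=T^{-1}\int_0^T\eps(t)\,dt$, and let $\bar y$ denote the mean of a function $y$ over a period.

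\begin{lemma}\label{lem:mean}
Under \textbf{A$_1$} and \textbf{S$_1$}, $\E m_T^2\sim\tau^2T^{2d-1}$ and $T^{1/2-d}m_T\Rightarrow\tau Z$. For every continuous $2\pi$-periodic function $y$,
\[
 \E\bigl(T^{-1}\ip\eps y-\bar y\,m_T\bigr)^2=O(T^{-1}).
\]
\end{lemma}

\begin{proof}
The variance asymptotics follows from $\E m_T^2=2\pi T^{-1}\int F_Tf$ by the substitution $x=T\lambda$. Next, $Tm_T=\int h_T\,dL$ with $\|h_T\|_\infty\le T^{1/2}\|\hat a\|=o(\|h_T\|)$. A second order expansion of the characteristic exponent of $L$ gives the normal limit.

For the last claim we may assume $\bar y=0$. If $|\lambda|\le1/2$, the Fourier transform of $y1_{[0,T]}$ is at most $\sum_{k\ne0}2|y_k|/|k-\lambda|\le C$ in modulus, where $y_k$ are the Fourier coefficients of $y$. For $|\lambda|>1/2$ the density $f$ is bounded. By Plancherel's identity, $\E\ip\eps y^2=O(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
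Condition \textbf{N$_1$} holds by Lemma~\ref{lem:cov}(a). Hence the LSE satisfies \textbf{C$_1$}, as shown in the proof of Theorem~\ref{thm:an}. Periodicity, compactness and identifiability then give $\ha\to\alpha_0$ in probability.

By Lemma~\ref{lem:mean}, $T^{-1}\int_0^T\eps\,\nabla_\alpha\nabla_\alpha'g(t,\alpha)\,dt\to0$ in probability for each $\alpha$. The convergence is uniform in $\alpha$, because these derivatives are uniformly continuous and $\int_0^T|\eps|=O_\Prob(T)$. Put $G=\nabla_\alpha g(\cdot,\alpha_0)$ and $J=\overline{GG'}$. The Hessian of $(2T)^{-1}\|X-g(\cdot,\alpha)\|^2$ thus tends to $J$ uniformly on the segment between $\alpha_0$ and $\ha$. The normal equations and Lemma~\ref{lem:mean} give
\[
 \ha-\alpha_0=(J^{-1}+o_\Prob(1))\bigl(\bar G\,m_T+O_\Prob(T^{-1/2})\bigr).
\]
Since $v=G'J^{-1}\bar G$, it follows that
\[
 \sup_t|\Delta_T(t)-m_Tv(t)|=o_\Prob(T^{d-1/2}),\qquad \|\Delta_T\|^2=O_\Prob(T^{2d}).
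\]

For each $k$, continuity of $\varphi$ gives $\int F_T(\lambda-k)|\varphi(\lambda)-\varphi(k)|^2d\lambda\to0$. In other words, $M_\varphi$ multiplies $e^{ikt}1_{[0,T]}$ by $\varphi(k)$, up to an error of norm $o(T^{1/2})$. Approximating $v$ by trigonometric polynomials, we get $T^{-1}\ip vv_\varphi\to\sum_k|v_k|^2\varphi(k)$. For $d\ge1/4$, expansion \eqref{eq:exp} now reads
\[
 T^{1/2}(\hth-\theta_0)=W_1^{-1}\zeta_T+T^{2d-1/2}\bigl((T^{1/2-d}m_T)^2\,\mathbf b+o_\Prob(1)\bigr).
\]
Both assertions follow from Lemma~\ref{lem:mean} and the convergence of $\zeta_T$ to a centered normal law.
\end{proof}

\section{Example. Riesz--Bessel noise}\label{sec:ex}

Let $L$ be any Lévy process allowed by \textbf{A$_1$}, and let $\hat a$ have Fourier transform $(i\lambda)^{-d}(1+i\lambda)^{-\gamma}$. With $\sigma=d_2$,
\[
 f(\lambda,\theta)=\frac{\sigma}{2\pi|\lambda|^{2d}(1+\lambda^2)^\gamma},\qquad
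 \theta=(d,\sigma,\gamma)\in\Theta=(\underline d,\overline d)\times(\underline\sigma,\overline\sigma)\times(\underline\gamma,\overline\gamma).
\]
Here $\Theta$ is bounded, $0<\underline d<\overline d<1/2$, $\underline\sigma>0$ and $\underline\gamma\ge1/2$. Take
\[
 w(\lambda)=|\lambda|^{2\mu}(1+\lambda^2)^{-\nu},\qquad \mu\ge0,\quad \nu>\mu+\overline d+\overline\gamma+\tfrac12 .
\]

We check the conditions. The gradient $\nabla\log f=(-2\log|\lambda|,\ 1/\sigma,\ -\log(1+\lambda^2))'$ has linearly independent components. This gives \textbf{C$_2$} and the nonsingularity of $W_1$. Uniformly in $\theta$, the ratio $w/f$ is $O(|\lambda|^{2\underline d})$ at zero and $O(|\lambda|^{-1-\eta})$ at infinity for some $\eta>0$. Differentiation in $\theta$ adds only logarithmic factors, so \textbf{C$_3$} and \textbf{N$_4$} hold.

From now on $d$ denotes the true value. The function $\varphi$ is continuous and $\varphi(0)=0$. The sum $|\varphi|+|\lambda\,d\varphi/d\lambda|$ is $O(|\lambda|^{2d+2\mu}\log(1/|\lambda|))$ at zero and $O(|\lambda|^{-1-\eta/2})$ at infinity. Consequently \textbf{N$_2$} with $\kappa=0$ and \textbf{N$_3$} hold for $\rho=\rho_\beta$ whenever
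\begin{equation}\label{eq:beta}
 0\le\beta<\tfrac12,\qquad 2d-\tfrac12<\beta<2d+2\mu .
\end{equation}

The choice $\beta=d$ always satisfies \eqref{eq:beta}, and it can be imitated from the data. Put $\delta=\min(\underline d,\,1/2-\overline d)$ and fix a finite $\delta/2$-net $\mathcal B\subset[\underline d,\overline d]$ of this interval. Let $\widehat d$ be the first component of the MCE computed from ordinary least squares residuals, and let $\widehat\beta$ be a point of $\mathcal B$ nearest to $\widehat d$.

\begin{corollary}
Let the regression family satisfy the assumptions of part (a) or (b) of Lemma~\ref{lem:cov} with $\kappa=0$. Then \eqref{eq:an} holds in each of the following cases:

\textbf{(i)} $d<1/4$ and $\ha$ is the ordinary LSE;

\textbf{(ii)} $\mu\ge1/4$ and $\ha$ is the $\rho_\beta$-LSE with a fixed $\beta\ge0$ such that $2\overline d-1/2<\beta<1/2$;

\textbf{(iii)} $\ha$ is the $\rho_{\widehat\beta}$-LSE, with no further restriction on $d$ or $\mu$.
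\end{corollary}

\begin{proof}
In case (i), \eqref{eq:beta} holds with $\beta=0$, and in case (ii) it holds with the given $\beta$. In case (iii), $\widehat d$ is consistent by Theorem~\ref{thm:an}(ii) applied with $\rho=\rho_d$. Hence $|\widehat\beta-d|<\delta$ with probability tending to one. Every $\beta\in\mathcal B$ with $|\beta-d|<\delta$ satisfies \eqref{eq:beta}. For each of these finitely many values, $T^{1/2}(\hth-\theta_0)=W_1^{-1}\zeta_T+o_\Prob(1)$ with the same $\zeta_T$. The same relation therefore holds for the selected value.
\end{proof}

\emph{The bound $d<1/4$ in case (i) is sharp.} Take $g(t,\alpha)=\exp(\alpha\cos t)$ on a compact interval with $\alpha_0\ne0$ in its interior. This is a case of the exponential regression in~\cite[Example~A.1]{ILO}. The derivative $\cos t\,\exp(\alpha_0\cos t)$ is nonconstant and has nonzero mean, so $v_k\ne0$ for some $k\ne0$. The second component of $\varphi$ is $w/(\sigma f)$, which is positive away from zero. Thus $\mathbf b\ne0$, and by Theorem~\ref{thm:fail} ordinary least squares residuals violate \eqref{eq:an} for every $d\ge1/4$. For some regression functions they remain valid at all $d$; see Appendix~\ref{app:trig}.

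\emph{The bound on $\kappa$ is sharp.} Let $L$ be a Brownian motion and $d<1/4$. Then $f\in L_{p/2}$ for $4\le p<1/d$. So \textbf{N$_2$} holds with $\rho\equiv1$, and \eqref{eq:an} holds for the ordinary LSE under \textbf{N$_1$}, for all
\[
 \kappa<\kappa_d=\frac{1-4d}{2-4d}.
\]
We show that \eqref{eq:an} can fail for $\kappa=\kappa_d$. Let $T=2\pi q\ell$ run through a sequence with integers $q,\ell\to\infty$ and $q\sim T^{\kappa_d}$. Divide $[0,T]$ into $q$ blocks of length $2\pi\ell$. Consider the linear regression $g(t)=s(t)(1+\cos t)$, where $s$ is an arbitrary function that is constant on each block.

By Lemma~\ref{lem:cov}(b), \textbf{N$_1$} holds with $\kappa=\kappa_d$. Condition \textbf{N$_2$} holds with this $\kappa$ and $\rho=\rho_d$, since it asks for some $p>1/d$ and $\rho_df\in L_{p/2}$ for $4\le p<2/d$. Hence \eqref{eq:exp} applies. The error $\Delta_T$ is the projection of $\eps$ onto the regression space. Lemma~\ref{lem:mean}, applied on each block, gives
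\[
 \E\|\Delta_T\|^2\asymp q\,\ell^{2d}\asymp T^{1/2}.
\]
Since $\Delta_T$ is Gaussian, the variables $T^{-1/2}\|\Delta_T\|^2$ are uniformly integrable.

Every step function $s$ as above satisfies $\|s(\cdot+u)-s\|^2\le C|u|\,\|s\|^2/\ell$. So the probability density $|\tilde s|^2/(2\pi\|s\|^2)$ has characteristic function $1+O(|u|/\ell)$, and it concentrates at zero uniformly in $s$. As $\varphi$ is bounded, continuous and vanishes at zero, $M_\varphi$ maps $s(t)(1+\cos t)$ to $\varphi(1)s(t)\cos t$, up to an error of norm $o(\|s\|)$. The squared norm of $s(t)(1+\cos t)$ is $\frac32\|s\|^2$, and therefore
\[
 \ip{\Delta_T}{\Delta_T}_\varphi=\bigl(\tfrac13\varphi(1)+o(1)\bigr)\|\Delta_T\|^2 .
\]
Since $\varphi(1)\ne0$, every weak limit point of $T^{1/2}(\hth-\theta_0)$ has nonzero mean. Thus the threshold $4(1-\kappa)/(1-2\kappa)$ in \textbf{N$_2$}, which equals $1/d$ at $\kappa=\kappa_d$, cannot be replaced by a smaller number.

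\begin{appendices}
\numberwithin{lemma}{section}
\numberwithin{theorem}{section}

\section{The covering condition}\label{app:cov}

\begin{lemma}\label{lem:cov}
Under \textbf{A$_1$}, condition \textbf{N$_1$} holds in each of the following cases.

\textbf{(a)} The estimator is arbitrary. For some $K\ge1$, the set $\mathcal A\subset\R^q$ has diameter at most $T^K$, $q\le KT^\kappa$, and
\[
 \|g(\cdot,\alpha)-g(\cdot,\alpha')\|\le T^K|\alpha-\alpha'|^{1/K},\qquad \alpha,\alpha'\in\mathcal A .
\]

\textbf{(b)} The functions $g(\cdot,\alpha)$ form a linear space of dimension $O(T^\kappa)$, and $\ha$ is the $\rho$-LSE for any damping weight $\rho$.

\textbf{(c)} We have $\kappa=0$, the set $\mathcal A\subset\R^q$ is convex with $q$ fixed, and $g$ is continuously differentiable in $\alpha$. There are nonrandom invertible matrices $d_T$ such that $d_T(\ha-\alpha_0)=O_\Prob(1)$. For each $R$ and all large $T$, the gradient of $g(t,\alpha_0+d_T^{-1}u)$ in $u$ is at most $C(R)T^{-1/2}$ in modulus for $t\le T$ and $|u|\le R$.
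\end{lemma}

\begin{proof}
A subset of a ball of radius $R$ in $\R^q$ has a $\delta$-net with at most $(1+2R/\delta)^q$ points. In case (a), apply this with $R=T^K$ and $\delta=(\eta T^{-K})^K$. In case (b), $\|\Delta_T\|_\rho\le2\|\eps\|$, so $\|\Delta_T\|=O_\Prob(T^{3/4})$ by \eqref{eq:unc}. It suffices to cover the ball of radius $T$ in the linear space. In case (c), choose $R$ so that $|d_T(\ha-\alpha_0)|\le R$ with probability at least $1-\eta$ for large $T$. On $|u|\le R$ the map $u\mapsto g(\cdot,\alpha_0+d_T^{-1}u)\in L_2[0,T]$ has Lipschitz constant $C(R)$, so nets of bounded size suffice.
\end{proof}

Case (a) covers sums of harmonics or chirps with bounded parameters, including coinciding frequencies and zero amplitudes. It also covers signals with jumps of bounded size at unknown times. Case (c) follows from conditions N$_1$ and N$_3$(i) of~\cite{ILO}.

\section{The LSE for a polynomial trend with harmonics}\label{app:trig}

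Let
\[
 g(t,\alpha)=\sum_{0\le j<k}p_jt^j+\sum_{j=1}^N(A_j\cos\omega_jt+B_j\sin\omega_jt).
\]
The numbers $k\ge0$ and $N$ are fixed, the $p_j$ are unrestricted, the amplitudes range over a compact set, and $\omega_j\in[\underline\omega,\overline\omega]\subset(0,\infty)$. The frequencies need not be separated from each other.

\begin{theorem}
Assume \textbf{A$_1$}, and \textbf{N$_2$} with $\kappa=0$ and $\rho=\rho_\beta$, $0<\beta<1/2$. Then the ordinary LSE in this model satisfies \textbf{N$_1$} and $\|\Delta_T\|_\rho^2=o_\Prob(T^{1/2})$. In particular, in the setting of Section~\ref{sec:ex} it yields \eqref{eq:an} for every $d\in(\underline d,\overline d)$.
\end{theorem}

\begin{proof}
Let $h$ be the trigonometric part of $\Delta_T$. It solves $\mathcal P(d/dt)h=0$, where $\mathcal P(z)=\prod(z^2+\omega^2)$ and the product runs over the $N$ true and the $N$ fitted frequencies. The integral $\int_0^1h^2$ is a positive definite quadratic form in the Cauchy data at $0$. It depends continuously on $\mathcal P$, which ranges over a compact set. Hence these data are bounded by $C\|h\|$, and by reflection so are the data at $T$.

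Integration by parts expresses $\mathcal P(i\lambda)\tilde h(\lambda)$ through these data. For $|\lambda|\le\underline\omega/2$ the factor $|\mathcal P(i\lambda)|$ is bounded below, so $|\tilde h(\lambda)|\le C\|h\|$ there. It follows that $\|h\|_{1/\rho}\le C\|h\|$.

Let $e_j$, $j<k$, be the orthonormal Legendre polynomials on $[0,T]$, and let $Q$ be the projection onto their span. From $|\tilde e_j(\lambda)|\le CT^{1/2}/(1+T|\lambda|)$ we get
\[
 \|e_j\|_\rho^2\le CT^{-\beta},\qquad \|e_j\|_{1/\rho}^2\le CT^\beta .
\]
Thus $|\ip h{e_j}|\le\|h\|_{1/\rho}\|e_j\|_\rho\le CT^{-\beta/2}\|h\|$. For $h^\perp=h-Qh$ and large $T$, this gives $\|h\|\le2\|h^\perp\|$ and $\|h^\perp\|_{1/\rho}\le C\|h^\perp\|$.

Minimizing over the polynomial first shows that $\Delta_T=Q\eps+h^\perp$ and $\|h^\perp\|^2\le2\ip\eps{h^\perp}$. The element $h$ has property \textbf{N$_1$} by Lemma~\ref{lem:cov}(a), and so does $h^\perp$. Lemma~\ref{lem:cross} with $\psi\equiv1$ gives $\|h^\perp\|^2=o_\Prob(T^{1/2}+T^{1/4}\|h^\perp\|)$, that is, $\|h^\perp\|^2=o_\Prob(T^{1/2})$.

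Next, $\E\ip\eps{e_j}^2\le d_2\|D\|_\op^2\|e_j\|_{1/\rho}^2$. By \eqref{eq:Lambda}, $\E\|Q\eps\|_\rho^2\le C\|D\|_\op^2=o(T^{1/2})$. Finally, $Q\eps$ lies in a $k$-dimensional ball of radius $T$ with probability tending to one, so $\Delta_T$ satisfies \textbf{N$_1$}. The last assertion follows by taking $\beta=d$.
\end{proof}

\section{Weighted inequalities}\label{app:w}

We use the theorem of Hunt, Muckenhoupt and Wheeden~\cite{HMW}. It states that the Hilbert transform is bounded on $L_2(\R,\omega\,d\lambda)$ if the product of the averages of $\omega$ and $1/\omega$ over an interval is bounded uniformly over all intervals.

\begin{lemma}
Every damping weight satisfies \eqref{eq:unc} and \eqref{eq:sch}.
\end{lemma}

\begin{proof}
Let $J$ be a bounded interval outside which $\rho$ is bounded below. By \eqref{eq:A1}, $\int_J\rho^{-2}<\infty$. For $h\in L_2[0,T]$ we have $|\tilde h|^2\le T\|h\|^2$, and hence
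\[
 \int_J\frac{|\tilde h|^2}{\rho}\le\Bigl(\int_J\rho^{-2}\Bigr)^{1/2}\Bigl(\int|\tilde h|^4\Bigr)^{1/2}\le CT^{1/2}\|h\|^2 .
\]
This proves the first inequality in \eqref{eq:unc}. The second follows from it and from $\|h\|^2\le\|h\|_\rho\|h\|_{1/\rho}$.

By \eqref{eq:A1}, the average of $\rho^{-2}$ over an interval is at most a constant times its infimum there. So the quoted theorem applies to $\omega=\rho^2$. Let $P$ be multiplication by $1_{[0,T]}(t)=\frac12(\sgn t-\sgn(t-T))$. On the Fourier side, each of the two terms is a multiple of the Hilbert transform, conjugated by a function of modulus one. Therefore
\begin{equation}\label{eq:HMW}
 \|M_\rho Px\|\le C\|M_\rho x\|,\qquad x\in L_2(\R),
\end{equation}
with $C$ independent of $T$.

Suppose first that $\tilde c$ is bounded. Then $\Gamma=R_cR_c^*=PM_{|\tilde c|^2}P$ and $D_cD_c^*=M_{\sqrt\rho}\,\Gamma M_{\sqrt\rho}$. The latter operator is nonnegative and has the same nonzero spectrum as $M_\rho\Gamma$. By \eqref{eq:HMW}, $\|M_\rho\Gamma x\|\le C\|M_{\rho f_c}Px\|$ for all $x$. Hence
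\begin{gather*}
 \|D_c\|_\op^2\le\|M_\rho\Gamma\|_\op\le C\|\rho f_c\|_\infty,\\
 \|D_c\|_{S_4}^4=\tr(M_\rho\Gamma)^2\le\|M_\rho\Gamma\|_{S_2}^2\le C\|M_{\rho f_c}P\|_{S_2}^2\le CT\|\rho f_c\|_2^2 .
\end{gather*}
For general $c$, apply these bounds to the kernels $c^{(n)}$ with Fourier transforms $\tilde c\,1_{\{|\tilde c|\le n\}}$. Since $\|D_c-D_{c^{(n)}}\|_{S_2}\le T^{1/2}\|c-c^{(n)}\|\to0$, they pass to the limit.
\end{proof}
\end{appendices}

\end{document}
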